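\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}

\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\1}{{\mathbf 1}}
\newcommand{\cI}{{\cal I}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cR}{{\cal R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title{Optimal sampling times for ordinal estimation of the Hurst parameter in fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
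\maketitle

\begin{abstract}
Suppose that fractional Brownian motion is sampled at $n+1$ times fixed in advance, and that only the rank order of the values is recorded. On an equidistant grid the Hurst parameter $H$ cannot be estimated with errors of smaller order than $n^{-1/2}$, and the Zero Crossing estimator reaches this order only for $H<\frac34$. We determine the best accuracy when the times may be chosen freely.

The Fisher information in the rank order is at most $\big(\frac{(1-H)^2}{2H^2}+o(1)\big)\,n\ln^2n$, uniformly over all choices of times and over $H$ in compact subsets of $]0,1[$. Grids of close pairs show that the constant is sharp. For $0<H_1<H_2<1$, the minimax mean squared error on $[H_1,H_2]$, minimized over the times, is asymptotically equivalent to $2H_2^2/\big((1-H_2)^2\,n\ln^2n\big)$. We construct asymptotically normal estimators which come arbitrarily close to this constant, and confidence intervals which remain valid beyond $H=\frac34$.
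\end{abstract}

\section{Introduction}\label{intro}

The study of ordinal patterns in fractional Brownian motion (fBm) goes back to Bandt and Shiha \cite{BS}. On an equidistant grid, the probability of a change between up and down is a decreasing function of the Hurst parameter $H$. Inverting this function gives the Zero Crossing (ZC) estimator, which is unaffected by an unknown increasing transformation of the data.

Sinn and Keller \cite{SK} have analyzed this estimator and, more generally, symmetrized pattern frequencies. They prove asymptotic normality for $H<\frac34$ and derive confidence intervals. For $H>\frac34$, Betken et al.\ \cite{Betken} have shown that the error of the ZC estimator is of order $n^{2H-2}$, with a Rosenblatt limit.

Sinn and Keller fix the sampling interval at $1$, because by self-similarity its length has no influence on the law of the patterns. This leaves the possibility of using several lengths at once. We ask how well $H$ can be estimated from order relations if the sampling times are arbitrary.

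If the values themselves are recorded, it is known that the times matter. When the scale of the process is known, high-frequency sampling gains a factor $\ln n$ (see Coeurjolly and Istas \cite{CI}). This gain is lost when the scale is unknown (see Brouste and Fukasawa \cite{BF}), as it necessarily is for ordinal data. Designs for estimating covariance parameters are studied by Zhu and Stein \cite{ZS}, and information bounds valid for all designs are given for certain Gaussian field models in \cite{Infill}. For the Hurst parameter, however, the values at the three times $0,\delta,1$ carry unbounded information as $\delta\to0$. A bound for all designs must therefore come from the ordinal nature of the data. Information bounds for ranks are known for independent observations (see Hoff et al.\ \cite{HNW}). We know of none for fBm with arbitrary sampling times.

Let $\cI_T(H)$ be the Fisher information in the rank order of the values at the times in $T$. We prove that, for each $H\in{]0,1[}$,
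\begin{equation}\label{main}
\sup_{\sharp T=n+1}\cI_T(H)\ \sim\ \tfrac12\,nL^2,\qquad L:=\frac{1-H}{H}\,\ln n .
\end{equation}
The quantity $L$ has a simple meaning. The values at $n$ unit-spaced times cover a range of order $n^H$, so they form a ruler whose marks are about $n^{H-1}$ apart. Counting marks measures increments over time lags down to $e^{-L}$. Formula (\ref{main}) says that it is asymptotically optimal to spend half of the increments at each end of this range of lags. No hierarchy of further scales does better.

Sec.~\ref{general} introduces coordinates in which the covariance matrix of fBm is well conditioned for every design. Sec.~\ref{upper} contains the bound for all designs (Theorem \ref{thupper}). Its proof compares a change of $H$ with a motion of the values that preserves their order. In Sec.~\ref{pairs} we compute the information for a grid of close pairs (Theorem \ref{thpairs}), which completes the proof of (\ref{main}). Sec.~\ref{conf} provides an estimator and confidence intervals (Theorem \ref{thest}) and the exact asymptotic minimax risk (Corollary \ref{minimax}).

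Notice that the lower bound on the risk covers every function of the rank order, including all estimators built from pattern frequencies of any order and delay. It concerns times fixed in advance; sequential sampling is not treated.

\section{Ordinal patterns for arbitrary sampling times}\label{general}

\subsection{General aspects}

Under $\P_H$, let $(X_t)_{t\geq0}$ be centered Gaussian with $X_0=0$ and $\E_H(X_t-X_s)^2=|t-s|^{2H}$. We mostly omit the subscript $H$. For an interval $e=[s,t]$, the variable $Z_e:=(X_t-X_s)/|e|^H$ is standard normal.

\begin{defi}
A \textit{design of order $n$} is a set $T=\{t_0<\ldots<t_n\}\subset[0,\infty[$. Its \textit{ordinal pattern} $\Pi=\Pi_T$ is the permutation which sorts the values $X_t$, $t\in T$. An \textit{ordinal estimator} is a function of $\Pi_T$. With $p_r(H):=\P_H(\Pi_T=r)$, the \textit{Fisher information} of the pattern is $\cI_T(H):=\sum_r p_r'(H)^2/p_r(H)$.
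\hfill$\square$
\end{defi}

Let $S=S_H$ be the score of the vector of increments, that is, the derivative in $H$ of its log-density. Differentiation under the integral gives
\begin{equation}\label{info}
\frac{p_r'(H)}{p_r(H)}=\E(S\,|\,\Pi=r),\qquad \cI_T(H)=\E\big(\E(S\,|\,\Pi)^2\big).
\end{equation}
Adding points to $T$ cannot decrease $\cI_T(H)$.

Throughout, $n\geq3$ and $H$ lies in a compact set $\Theta\subset{]0,1[}$. Constants in $\lesssim$ and $O(\cdot)$ may depend on $\Theta$, on the order of a moment and on fixed exponents, but not on $H$, $n$ or $T$. We write $\|\cdot\|_q$ for the $L^q(\P)$-norm, and $\|\cdot\|$ and $\|\cdot\|_{HS}$ for the operator and Hilbert--Schmidt norms. Recall that, for polynomials of degree two in Gaussian variables, each $L^q$-norm is bounded by a constant times the $L^2$-norm.

\subsection{Coordinates adapted to a design}

We use the unbalanced Haar functions of Girardi and Sweldens \cite{GS}. Covariances of the corresponding coefficients of fBm appear in Bayraktar et al.\ \cite{BDK}. What we need are bounds that hold for all designs simultaneously.

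\paragraph{Splittings.}
Starting from $[t_0,t_n]$, cut an interval at an interior design point, and repeat until no such point is left. Each of the $n-1$ cuts is called a \textit{node} $v$. The interval being cut is its \textit{span}, the cut point is $\tau_v$, and the left and right pieces $e,e'$ are its \textit{parts}. Set
\[
r_v:=\min\{|e|,|e'|\},\qquad \omega_v:=\frac{|e||e'|}{|e|+|e'|}\in[r_v/2,r_v],\qquad h_v:=\omega_v\Big(\frac{\1_e}{|e|}-\frac{\1_{e'}}{|e'|}\Big).
\]
We add a \textit{root} node, whose span and only part is $[t_0,t_n]$, with $\tau_v:=t_n$, $r_v:=\omega_v:=t_n-t_0$ and $h_v:=\1_{[t_0,t_n]}$. Write $\nu_vf:=\int h_v\,df$. Except at the root, this is $f(\tau_v)$ minus the linear interpolation of $f$ between the ends of the span. The $n$ functions $h_v$ are orthogonal, with $\int h_v^2=\omega_v$. Hence the $\nu_vX$ are linear coordinates for the increments.

The point $\tau_v$ is at distance exactly $r_v$ from the set of points introduced before it. In particular,
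\begin{equation}\label{sep}
|\tau_u-\tau_v|\geq\min\{r_u,r_v\}\qquad\text{for }u\neq v.
\end{equation}
For $\rho\in\{2^j:j\in\mathbb Z\}$, the \textit{layer} $\rho$ consists of the nodes with $\rho\leq r_v<2\rho$. A splitting is \textit{admissible} if no point is interior to more than four spans of one layer. Since these spans have length at least $\rho$, an interval of length $2\rho$ then meets only boundedly many of them.

\begin{lem}\label{midpoint}
Cutting each interval at an interior design point closest to its midpoint gives an admissible splitting. Each point is interior to at most three spans of one layer.
\end{lem}
\begin{proof}
Let $v$ be a non-root node. We claim that any span two or more generations below $v$ has length at most $r_v$. Assume that $v$ has span $[0,1]$ and $\tau=\tau_v=r_v\leq\frac12$. There is no design point in $]\tau,1-\tau[$. So if $[\tau,1]$ is cut at $\tau'$, then $1-\tau'\leq\tau$. If $[\tau,\tau']$ has an interior design point $\tau''$, then $\tau''\geq1-\tau$, and $\tau'+\tau''\leq1+\tau$ by the choice of $\tau'$. Hence $\tau'-\tau\leq\tau$, which proves the claim. A node $w$ two or more generations below $v$ thus has $r_w\leq r_v/2$. Therefore a layer contains no three non-root nodes with nested spans.
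\end{proof}

\paragraph{The covariance matrix.}
For an admissible splitting let
\begin{equation}\label{xi}
\xi_v:=r_v^{-H}\nu_vX=\sum_{e\text{ part of }v}\alpha_{v,e}Z_e,\qquad\text{where }|\alpha_{v,e}|\leq(r_v/|e|)^{1-H}.
\end{equation}
Let $C=C(H)$ be the covariance matrix of $\xi$, let $Q:=C^{-1}$, and define
\[
d(u,v):=\frac{|\tau_u-\tau_v|+r_u+r_v}{\min\{r_u,r_v\}}\ \geq\ 2.
\]
Fix $\kappa>0$ with $\Theta\subset[2\kappa,1-2\kappa]$.

\begin{lem}\label{matrix}
For every admissible splitting one has
\begin{equation}\label{schur}
\max_u\sum_v|C_{uv}|\,d(u,v)^{\kappa/4}\ \lesssim\ 1 .
\end{equation}
Moreover, $Q$, $C$ and the derivatives $C'$, $C''$ in $H$ have norms $O(1)$.
\end{lem}
\begin{proof}
The entries of $C$ are entire functions of $H$. We prove (\ref{schur}) for complex $H$ with $\kappa\leq\Re H\leq1-\kappa$ and $|\Im H|\leq1$; in upper bounds, $H$ is to be read as $\Re H$. The bounds on $C,C',C''$ then follow from Schur's test and Cauchy's estimate.

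Let $f(y):=\frac12(|y|^{2H}-|y-1|^{2H})$, so that $\Cov(X_1-X_0,X_y-X_x)=f(y)-f(x)$. On $[-3,4]$ this function is H\"older continuous of order $\min\{2H,1\}$, and $|f'(y)|\lesssim|y|^{2H-2}$ for $|y|\geq2$. Scaling the longer of two intervals to $[0,1]$ gives
\[
|\Cov(Z_e,Z_{e'})|\lesssim\Big(\frac{\min\{|e|,|e'|\}}{\diam(e\cup e')}\Big)^{\kappa}.
\]
Together with (\ref{xi}) this yields $|C_{uv}|\lesssim d(u,v)^{-\kappa}$.

Now fix $u$, normalized so that $r_u=1$ and $\tau_u=0$, and fix a layer $\rho$. Boundedly many of its nodes have a span within distance $\rho$ of an endpoint of a part of $u$. They contribute $O(\min\{\rho,1/\rho\}^{3\kappa/4})$ to (\ref{schur}).

Let $v$ be any other node of the layer; it is not the root. One has $C_{uv}=-r_v^{-H}\int G_vf_u''$, where
\[
f_u(y):=\sum_{e\text{ part of }u}\alpha_{u,e}|e|^Hf\Big(\frac{y-\min e}{|e|}\Big)
\]
and $G_v$ is the primitive of $h_v$, a tent of height $\omega_v$ over the span. As the span avoids $0$, one has $G_v(y)\leq r_v\min\{1,|y|/|\tau_v|\}$ and $d(u,v)\lesssim(1+|\tau_v|)/\min\{1,\rho\}$. Hence
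\[
G_v(y)\,d(u,v)^{\kappa/4}\lesssim\rho\,\min\{1,\rho\}^{-\kappa/4}(1+|y|)^{\kappa/4}.
\]
By admissibility, these nodes together contribute at most a constant times
\begin{equation}\label{layer}
\min\{1,\rho\}^{-\kappa/4}\sum_{e\text{ part of }u}|e|^{H-1+\kappa/4}\,w(\rho/|e|),
\end{equation}
where
\[
w(x):=x^{1-H}\int_{\mathrm{dist}(z,\{0,1\})\geq x}(1+|z|)^{\kappa/4}|f''(z)|\,dz .
\]
One has $|f''(z)|\lesssim\mathrm{dist}(z,\{0,1\})^{2H-2}$ on $[-2,2]$, and $|f''(z)|\lesssim|z|^{2H-3}$ outside. This gives $w(x)\lesssim\min\{x,1/x\}^{\kappa/2}$. Since $|e|\geq1$, the expression (\ref{layer}) is $O(\min\{\rho,1/\rho\}^{\kappa/4})$. Summing over $\rho$ proves (\ref{schur}).

Finally, let $H$ be real and $x\in\R^n$, and put $g_H:=\sum_vx_vr_v^{-H}h_v$. By orthogonality, $\int g_Hg_{1-H}\geq|x|^2/2$. By the spectral representation of fBm, $\ip{C(H)x}{x}$ is comparable to $\int|\widehat g_H(\lambda)|^2|\lambda|^{1-2H}d\lambda$. The weights for $H$ and $1-H$ are reciprocal, so the Plancherel and Cauchy--Schwarz formulas give
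\[
|x|^4\lesssim\ip{C(H)x}{x}\,\ip{C(1-H)x}{x}\lesssim\ip{C(H)x}{x}\,|x|^2 .
\]
Thus $\|Q\|\lesssim1$.
\end{proof}

\paragraph{The score.}
Let $a_v:=\ln r_v$ and $a:=\diag(a_v)$. The covariance matrix of $(\nu_vX)_v$ is $e^{Ha}Ce^{Ha}$. Differentiating the Gaussian log-density gives
\begin{equation}\label{score}
S=\ip{Q\xi}{a\xi}-\tr a+S_1,\qquad \E S_1^2=\tfrac12\tr\big((QC')^2\big)\lesssim n ,
\end{equation}
where $S_1:=\frac12(\ip{QC'Q\xi}{\xi}-\tr QC')$. For $T=\{0,\ldots,n\}$, all $r_v$ are at least $1$, and by (\ref{sep}) the layer $\rho$ has $O(n/\rho)$ nodes. Hence $\|a\|_{HS}^2\lesssim n$, and we recover the familiar bound $\cI_T(H)\leq\E S^2\lesssim n$. By self-similarity, $\cI_T(H)\lesssim n$ for every equidistant design.

\section{An information bound for all designs}\label{upper}

Fix a design $T$ of order $n$, split as in Lemma \ref{midpoint}. By (\ref{score}), a change of $H$ essentially stretches $\xi_v$ at the rate $a_v$. We shall imitate this by stretching the spaces between neighboring values, which has no effect on the pattern.

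\subsection{Local scales of the sampled values}

The sorted values $X_t$, $t\in T$, bound $n$ intervals, which we call \textit{gaps}. Let $g_1,\ldots,g_n$ be their lengths. A \textit{run} is an interval which is a union of gaps. For a run $J$ define
\[
\mu(J):=\frac{\sum_{i\in J}g_i^{2/3}}{\sum_{i\in J}g_i},\qquad M(J):=\max_{\text{runs }J'\supset J}\mu(J'),\qquad\theta(J):=\frac L2-\frac3H\ln M(J),
\]
where the sums extend over the gaps in $J$ and $L$ is given in (\ref{main}). Let $\theta_i$ be the value of $\theta$ for the $i$-th gap, and put $\theta(x):=\theta_i$ for $x$ in that gap. We write $\avg_J$ for the Lebesgue average over $J$.

Part (i) of the next lemma is a version of the theorem of Coifman and Rochberg \cite{CR} that the logarithm of a maximal function has bounded mean oscillation.

\begin{lem}\label{bmo}
For all runs $J\subset J'$ and all $q\geq1$ one has
\[
\text{\rm(i)}\ \ \avg_J|\theta-\theta(J)|^q\lesssim1,\qquad\text{\rm(ii)}\ \ 0\leq\theta(J')-\theta(J)\leq\frac3H\ln\frac{|J'|}{|J|}.
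\]
\end{lem}
\begin{proof}
(i) Clearly $\theta\leq\theta(J)$ on $J$. For $\lambda\geq2$, consider the runs $K$ which share a gap with $J$ and satisfy $\mu(K)>\lambda M(J)$. Each is shorter than $J$, since otherwise $\mu(K)\leq2\mu(K\cup J)\leq2M(J)$. Together with $J$ they form a run of length at most $3|J|$, on which $\sum g_i^{2/3}\leq3|J|M(J)$. A minimal subfamily with the same union covers no point more than twice. So their union has length at most $6|J|/\lambda$. Hence $\theta(J)-\theta(x)$ has exponential tails for $x$ uniform in $J$.

(ii) If $K\supset J$, then $|K\cup J'|\leq|K|+|J'|-|J|\leq|K||J'|/|J|$. Therefore $M(J)\geq M(J')\geq M(J)|J|/|J'|$.
\end{proof}

For $e=[s,t]$ with $s,t\in T$, let $J_e$ be the run between $X_s$ and $X_t$. Its length is $|e|^H|Z_e|$. The convex hull of $J_e\cup J_{e'}$ has length at most $\diam(e\cup e')^H$ times a sum of six absolute standard normal variables. Applying (ii) to this hull gives
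\begin{equation}\label{lip}
\|\theta(J_e)-\theta(J_{e'})\|_q\lesssim1+\ln\frac{\diam(e\cup e')}{\min\{|e|,|e'|\}} .
\end{equation}
Let $e(v)$ be a part of $v$ of length $r_v$, and put $\beta_v:=\theta(J_{e(v)})-a_v$. Let $b_v$ be the point of $[-L/2,L/2]$ closest to $\beta_v$.

\begin{lem}\label{range}
For all $q\geq1$ one has
\[
\|b_u-b_v\|_q\lesssim\ln d(u,v),\qquad\sum_v\E|\beta_v-b_v|^q\lesssim n\,(\ln\ln n)^q .
\]
\end{lem}
\begin{proof}
The first bound follows from (\ref{lip}). For the second, fix $v$ and write $r=r_v$, $Z=Z_{e(v)}$ and $J_0=J_{e(v)}$. From $M(J_0)\geq|J_0|^{-1/3}$ one obtains
\begin{equation}\label{above}
\beta_v-L/2\leq H^{-1}\ln|Z| .
\end{equation}

To bound $\beta_v$ from below, let $y:=r^Hn^{-2}$. For a run $J\supset J_0$, let $n_J$ be the number of its gaps longer than $y$. H\"older's inequality gives $\sum_{i\in J}g_i^{2/3}\leq n_J^{1/3}|J|^{2/3}+r^{2H/3}$, so that
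\[
r^H\mu(J)^3\lesssim r^Hn_J/|J|+|Z|^{-3}.
\]
Put $A:=1+3/H$ and $T_v:=\{t_0\}\cup\{\tau_w:r_w\geq rn^{-A}\}$. Moving repeatedly to the nearest earlier point, one finds for each $t\in T$ some $t^*\in T_v$ with $|t-t^*|\leq rn^{1-A}$. By Markov's inequality, the number $n_0$ of $t\in T$ with $|X_t-X_{t^*}|>y/2$ has expectation $O(1)$. The lower ends $X_t$ of the long gaps in $J$ are more than $y$ apart. Apart from at most $n_0$ of them, they give distinct points $t^*$ with $|X_{t^*}-X_{\tau_v}|\leq|J|+r^H$. Since $|J|\geq r^H|Z|$, it follows that
\begin{equation}\label{Mbound}
r^HM(J_0)^3\lesssim(1+|Z|^{-3})\,W_v,\qquad W_v:=1+n_0+\sum_{t\in T_v}\frac1{1+r^{-H}|X_t-X_{\tau_v}|}.
\end{equation}
For $\lambda\geq0$ one has $\E(1+\lambda|Z|)^{-1}\lesssim\ln(2+\lambda)/(1+\lambda)\lesssim((1+\lambda)^{-1}+n^{-1})\ln n$. Hence
\[
\E W_v\lesssim\ln n\,\Big(1+\sum_{w:\ r_w\geq r_vn^{-A}}\Big(1+\frac{|\tau_w-\tau_v|}{r_v}\Big)^{-H}\Big).
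\]

We sum this over $v$. For fixed $v$, the points $\tau_w$ with $r_w\geq r_v$ are $r_v$-separated by (\ref{sep}), so they contribute $O(n^{1-H})$ to the inner sum. For fixed $w$, the nodes $v$ with $r_w<r_v\leq r_wn^A$ lie in $O(\ln n)$ layers. By (\ref{sep}) again, each of these layers contributes $O(n^{1-H})$. Consequently,
\begin{equation}\label{Wsum}
\frac1n\sum_v\E\big(n^{H-1}W_v\big)\lesssim\ln^2n .
\end{equation}
By the definition of $L$ and (\ref{Mbound}),
\[
-L/2-\beta_v=H^{-1}\ln\big(n^{H-1}r^HM(J_0)^3\big)\lesssim1+\big|\ln|Z|\big|+\ln(1+n^{H-1}W_v).
\]
The claim follows from (\ref{above}), (\ref{Wsum}) and Jensen's inequality for the concave function $x\mapsto\ln^q(e^q+x)$.
\end{proof}

\subsection{An order-preserving motion}

For a vector field $z=z(\xi)$ let $\cD(z):=\ip{Q\xi}{z}-\dv z$. If $z$ and its weak Jacobian $\nabla z$ are square integrable, then
\begin{equation}\label{skor}
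\E\,\cD(z)=0,\qquad\E\,\cD(z)^2=\E\ip{Qz}{z}+\E\tr\big((\nabla z)^2\big)
\end{equation}
(see Nualart \cite{Nualart}, Section 1.3). The first identity needs only $z$ and $\nabla z$ to lie in $L^p$ for some $p>1$. Representing scores by such divergences is a standard device (see Gobet \cite{Gobet}). By (\ref{score}), $S=\cD(a\xi)+S_1$.

\begin{theo}\label{thupper}
For each compact $\Theta\subset{]0,1[}$ there is a constant $c$ such that, for all $H\in\Theta$, all $n\geq3$ and all designs $T$ of order $n$,
\[
\cI_T(H)\ \leq\ \frac{(1-H)^2}{2H^2}\,n\ln^2n+c\,n\ln n\,\ln\ln n .
\]
\end{theo}
\begin{proof}
Define two vector fields by
\[
\Phi_v:=\sum_{e\text{ part of }v}\alpha_{v,e}Z_e\,\avg_{J_e}\theta,\qquad\Psi_v:=\sum_{e\text{ part of }v}\alpha_{v,e}Z_e\,\avg_{J_e}\theta^2 .
\]
Call the set of $\xi$ with a given pattern a \textit{cell}. On a cell, $g_1,\ldots,g_n$ are linear coordinates which range over the positive orthant. In these coordinates, $\Phi$ and $\Psi$ have the components $g_i\theta_i$ and $g_i\theta_i^2$.

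\textit{Regularity.} Inside a cell, $\theta_i$ is locally Lipschitz, and $|\theta_i|\lesssim L+\max_j|\ln g_j|$. Let $\Xi_{ij}:=g_j\,\partial\theta_i/\partial g_j$. Almost everywhere, with $J$ a maximizing run for the $i$-th gap,
\[
\Xi_{ij}=\frac3H\Big(\frac{g_j}{\sum_{k\in J}g_k}-\frac23\,\frac{g_j^{2/3}}{\sum_{k\in J}g_k^{2/3}}\Big)\1_{\{j\in J\}} .
\]
Thus $\sum_j|\Xi_{ij}|\leq5/H$, which gives $|\tr\Xi^2|\lesssim n$. Also $|g_i\Xi_{ij}/g_j|\lesssim1+(g_i/g_j)^{1/3}$, which has moments of all orders below $3$. At a point where exactly two values coincide, $\Phi$ and $\Psi$ are continuous. Indeed, $\theta_j$ is continuous there for the gaps which stay positive, and the vanishing gap contributes $O(g_i\ln^2g_i)$. Hence both fields are absolutely continuous on almost all coordinate lines, and (\ref{skor}) applies to them.

Since $g_i\theta_i\to0$ as $g_i\to0$, integration by parts in a single cell leaves no boundary term. This means that $\E(\cD(\Phi)\,|\,\Pi)=0$. With $z:=a\xi-\Phi$, formulas (\ref{info}) and (\ref{score}) give
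\begin{equation}\label{reduce}
\cI_T(H)^{1/2}\leq\|\cD(z)\|_2+O(\sqrt n\,).
\end{equation}

\textit{The trace term.} In gap coordinates, $\nabla\Phi$ is conjugate to $\diag(\theta_i)+\Xi$ by a diagonal matrix. Therefore
\[
\tr\big((\nabla\Phi)^2\big)=\sum_i(\theta_i^2+2\theta_i\Xi_{ii})+\tr\Xi^2=\dv\Psi+\tr\Xi^2 .
\]
Putting $\wt z:=a^2\xi-2a\Phi+\Psi$, we obtain $\tr((\nabla z)^2)=\dv\wt z+\tr\Xi^2$. Both identities in (\ref{skor}) now yield
\begin{equation}\label{key}
\E\,\cD(z)^2=\E\ip{Qz}{z}+\E\ip{Q\xi}{\wt z}+O(n).
\end{equation}

\textit{Reduction to a diagonal matrix.} One has
\[
-z_v=\sum_e\alpha_{v,e}Z_e\avg_{J_e}(\theta-a_v),\qquad\wt z_v=\sum_e\alpha_{v,e}Z_e\avg_{J_e}(\theta-a_v)^2 .
\]
Let $\Delta_{v,e}:=(\avg_{J_e}(\theta-a_v-b_v)^2)^{1/2}$. By Lemma \ref{bmo}(i) and (\ref{lip}),
\[
\|\Delta_{v,e}\|_8\lesssim1+\ln(|e|/r_v)+\|\beta_v-b_v\|_8 .
\]
With $b:=\diag(b_v)$, write $-z=b\xi+\cR_1$ and $\wt z=b^2\xi+\cR_2$. Then
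\[
|\cR_{1,v}|\leq\sum_e|\alpha_{v,e}Z_e|\Delta_{v,e},\qquad|\cR_{2,v}|\leq\sum_e|\alpha_{v,e}Z_e|(L\Delta_{v,e}+\Delta_{v,e}^2).
\]
The bound on $\alpha_{v,e}$ in (\ref{xi}) absorbs the powers of $\ln(|e|/r_v)$. So Lemma \ref{range} gives
\begin{equation}\label{rem}
\E|\cR_1|^2\lesssim n(\ln\ln n)^2,\qquad\E|\cR_2|^2\lesssim n(\ln n\,\ln\ln n)^2 .
\end{equation}

\textit{Commutators.} Let $y$ be a centered Gaussian vector, not necessarily independent of $b$, whose components have variance at most $1$. By Lemmas \ref{matrix} and \ref{range},
\[
\big\|([C,b]y)_u\big\|_2\leq\sum_v|C_{uv}|\,\|b_u-b_v\|_4\,\|y_v\|_4\lesssim1 .
\]
The formula $Q^{1/2}=\pi^{-1}\int_0^\infty(C+x)^{-1}x^{-1/2}dx$ gives
\[
[Q^{1/2},b]\,\xi=-\frac1\pi\int_0^\infty(C+x)^{-1}[C,b]\,(C+x)^{-1}\xi\ \frac{dx}{\sqrt x}.
\]
Since $\|(C+x)^{-1}\|\lesssim(1+x)^{-1}$, it follows that $\E|[Q^{1/2},b]\xi|^2\lesssim n$. As $|b_u^2-b_v^2|\leq L|b_u-b_v|$, the same argument gives $\E|[Q^{1/2},b^2]\xi|^2\lesssim nL^2$.

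The vector $\eta:=Q^{1/2}\xi$ is standard normal. Inserting the commutator bounds and (\ref{rem}) into (\ref{key}), we find
\[
\E\,\cD(z)^2=\E|b\eta|^2+\E\ip{\eta}{b^2\eta}+O(n\ln n\,\ln\ln n).
\]
Each of the two main terms is at most $nL^2/4$. The statement follows from (\ref{reduce}).
\end{proof}

\section{Sampling in close pairs}\label{pairs}

Fix $\gamma>0$ and a compact set $\Theta\subset{]0,1/(1+\gamma)[}$. For $n=2m$ and $\delta:=n^{-\gamma}$ consider the design
\[
T_m:=\{0,1,\ldots,m\}\cup\{j+\delta:\ j=0,\ldots,m-1\}.
\]
The condition on $\Theta$ says that the short increments, of size $\delta^H$, are much longer than the typical gap $n^{H-1}$. We assume that $n$ is large.

Split the integers as in Lemma \ref{midpoint}, and then cut each $[j,j+1]$ at $j+\delta$. This splitting is admissible. It has $m$ \textit{coarse} nodes, with $r_v\geq1$ and span of length at most $3r_v$, and $m$ \textit{fine} nodes, with $r_v=\delta$. Let $P$ be the coordinate projection onto the fine nodes. For fine $u$, one has $C_{uu}=1+O(\delta^{1-H})$ and $d(u,v)\geq1/\delta$ for all $v\neq u$. So Lemma \ref{matrix} and Schur's test give
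\begin{equation}\label{PC}
\|PC-P\|+\|PQ-P\|\ \longrightarrow\ 0 .
\end{equation}
Define
\[
V:=\tfrac12\ip{Q\xi}{\xi},\qquad F:=V-\ip{P\xi}{\xi},
\]
with gradients $U:=Q\xi$ and $U^*:=Q\xi-2P\xi$. The main task is to show that the pattern almost determines $F$.

\subsection{A variance inequality on the orthant}

The following lemma strengthens the Brascamp--Lieb inequality by a term due to the boundary. Related inequalities on the orthant are given by Klartag \cite{Klartag} and by Kolesnikov and Milman \cite{KM}. The idea of inserting one-dimensional bounds into Bochner's formula is due to Helffer \cite{Helffer} (see also Ledoux \cite{Ledoux}).

\begin{lem}\label{poincare}
Let $A$ be positive definite, and let $g$ have a density proportional to $\exp(-\frac12\ip{Ag}{g})$ on $[0,\infty[^n$. Put $\lambda_i:=(\sum_{j\neq i}A_{ij}g_j)_+$. Then every polynomial $f$ satisfies
\[
\Var f(g)\leq\E\,\big\langle(A+\diag(\lambda_i^2/4))^{-1}\nabla f,\nabla f\big\rangle .
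\]
\end{lem}
\begin{proof}
For $k^2\geq\max_iA_{ii}$ let $V_k(g):=\frac12\ip{Ag}{g}+\sum_ie^{-kg_i}$. All integrals below are taken with respect to the probability measure proportional to $e^{-V_k}$ on $\R^n$. The function $w_i:=\frac12\min\{\lambda_i,k\}$ does not depend on $g_i$. For $h\in C_c^\infty$, expanding $\int(\partial_ih-w_ih)^2\geq0$ and integrating by parts gives
\[
\int(\partial_ih)^2\geq\int(w_i\,\partial_iV_k-w_i^2)\,h^2 .
\]
Furthermore,
\[
w_i\,\partial_iV_k-w_i^2+k^2e^{-kg_i}\ \geq\ w_i^2+\tfrac k2\big(ke^{-kg_i}-A_{ii}(g_i)_-\big)\ \geq\ w_i^2 .
\]
Let ${\cal L}:=\Delta-\nabla V_k\cdot\nabla$ and $A_k:=A+\diag(w_i^2)$. For $u\in C_c^\infty$, Bochner's formula and the two inequalities with $h=\partial_iu$ yield
\[
\int({\cal L}u)^2=\int\|\nabla^2u\|_{HS}^2+\int\ip{\nabla^2V_k\nabla u}{\nabla u}\geq\int\ip{A_k\nabla u}{\nabla u}.
\]
Hence
\[
\Big(\int f\,{\cal L}u\Big)^2=\Big(\int\ip{\nabla f}{\nabla u}\Big)^2\leq\int\ip{A_k^{-1}\nabla f}{\nabla f}\,\int({\cal L}u)^2 .
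\]
The functions ${\cal L}u$ are dense in the space of square integrable functions with mean zero (see \cite{CFM}). So the variance of $f$ is at most $\int\ip{A_k^{-1}\nabla f}{\nabla f}$. Now let $k\to\infty$ and use dominated convergence.
\end{proof}

For $x\in\R$ put $k_v(x):=r_v^{-H}\nu_v(\1_{\{X_\cdot>x\}})$. Then $\xi_v=\int k_v(x)\,dx$. On a cell we therefore have $\xi=Kg$ with $K_{vi}=k_v(x_i)$, where $x_i$ is the midpoint of the $i$-th gap. Given $\Pi$, the vector $g$ is distributed as in Lemma \ref{poincare}, with $A=K^TQK$ and
\begin{equation}\label{lambda}
\lambda_i=\Big(\sum_vU_vk_v(x_i)-A_{ii}g_i\Big)_+ .
\end{equation}
The gradient of $F$ in gap coordinates is $K^TU^*$. We may split it as $K^Tp+K^T(U^*-p)$, and charge the first summand to $A$ and the second to $\diag(\lambda_i^2/4)$. Since $KA^{-1}K^T=C$, this gives
\begin{equation}\label{split}
\E\Var(F\,|\,\Pi)\leq\E\Big(\ip{Cp}{p}+4\sum_i\lambda_i^{-2}\Big(\sum_v(U_v^*-p_v)k_v(x_i)\Big)^2\Big),
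\end{equation}
with $0/0:=0$. The splitting is pointwise, so $p$ may be any random vector, even on an enlarged probability space.

\subsection{Sums over level crossings}

An event is \textit{overwhelming} if its complement has probability $O(n^{-D})$ for every $D$. We write $Y\prec y$, or $Y=O_\prec(y)$, if $|Y|\leq n^cy$ is overwhelming for every $c>0$. These bounds are uniform in $H\in\Theta$, and they may be combined over polynomially many indices. For instance, a polynomial of degree at most two in Gaussian variables is $O_\prec$ of its $L^2$-norm. Put $N:=n^{1-H}$.

\begin{lem}\label{counts}
If $T'\subset[0,n]$ is $\rho$-separated, $\rho\geq1$ and $y\geq n^{-10}$, then
\begin{equation}\label{count}
\sup_x\sharp\{t\in T':|X_t-x|\leq y\}\prec1+yN/\rho .
\end{equation}
Moreover, for $1\leq R\leq n$,
\begin{equation}\label{abs}
\sup_x\sum_v|k_v(x)|\prec N,\qquad\sup_x\sum_{v:\,r_v\geq R}|k_v(x)|\prec N/R .
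\end{equation}
\end{lem}
\begin{proof}
By the moving average representation \cite{MvN}, the conditional variance of $X_t$ given the path up to time $s<t$ is at least a constant times $(t-s)^{2H}$. Fix $x$, and omit the first point of $T'$. Successive conditioning bounds the expected number of $q$-subsets of the counted set by a constant times
\[
\Big(y\sum_{1\leq j\leq n/\rho}(j\rho)^{-H}\Big)^q\lesssim(yN/\rho)^q .
\]
This proves (\ref{count}) for fixed $x$. Since $\max_t|X_t|\prec n^H$, a grid of mesh $y$ gives uniformity in $x$.

For $v$ in a coarse layer $\rho$, one has $|k_v|\leq\rho^{-H}$, and $k_v(x)\neq0$ forces $|X_{\tau_v}-x|\prec\rho^H$. By (\ref{sep}) and (\ref{count}), the layer contributes $O_\prec(\rho^{-H}+N/\rho)=O_\prec(N/\rho)$. For the fine node with span $[j,j+1]$,
\[
|k_v(x)|\leq\delta^{-H}\1_{\{x\in J_{[j,j+\delta]}\}}+\delta^{1-H}\1_{\{x\in J_{[j,j+1]}\}}.
\]
By (\ref{count}), the fine nodes contribute $O_\prec(\delta^{-H}+N)=O_\prec(N)$.
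\end{proof}

\paragraph{A random shift.}
For $\epsilon>0$ put $R:=\lceil n^{2\epsilon}\rceil$, $\sigma:=n^{3\epsilon}$ and $\Lambda:=n^{4\epsilon/H}$. Since $\gamma H<1-H$ on $\Theta$, we can fix $\epsilon$ so small that, for all $H\in\Theta$,
\begin{equation}\label{eps}
\Lambda\delta^{-H}\leq Nn^{-2\epsilon},\qquad\delta^{1-H}\leq n^{-\epsilon}.
\end{equation}
Note that $R^H/\sigma\lesssim n^{-\epsilon}$. Call a node \textit{small} if $r_v<R$.

Let $\zeta$ be smooth, supported in $[0,1]$, with $\int\zeta^2=1$, and let $W$ be a two-sided Brownian motion. The process
\[
G(t):=\sigma\Lambda^{-1/2}\int\zeta\big((t-s)/\Lambda\big)\,dW_s
\]
is stationary and $\Lambda$-dependent, with variance $\sigma^2$. Its spectral density is $O(\sigma^2\Lambda^{-2H}|\lambda|^{-1-2H})$, that is, $O(n^{-2\epsilon})$ times that of fBm. Hence we can write $X=\wt X+G$, where $\wt X$ is centered Gaussian with stationary increments, $\wt X_0=0$, and $\wt X$ is independent of $G$. This shifts $X$ by the constant $G(0)$, which affects neither the pattern nor Lemma \ref{counts}.

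A tilde marks quantities computed from $\wt X$, and $\wt\E$ denotes expectation given $\wt X$. The comparison of spectral densities shows that
\begin{equation}\label{tilde}
|\xi_v-\wt\xi_v|+|U_v-\wt U_v|+|U_v^*-\wt U_v^*|\prec n^{-\epsilon}.
\end{equation}
With $\varphi$ the density of $N(0,\sigma^2)$, define
\[
\ell(x):=\sum_{v\text{ small}}\varphi(x-\wt X_{\tau_v}),\qquad\ell_0:=Nn^{-\epsilon/4}.
\]
Thus $\ell$ is the conditional intensity of the points $X_{\tau_v}$, $v$ small, given $\wt X$.

\begin{lem}\label{lln}
One has $\sup_x|\ell'(x)|\prec N/\sigma$ and
\begin{equation}\label{sums}
\sup_x\Big|\sum_{v\text{\rm\ small}}U_vk_v(x)-\ell(x)\Big|+\sup_x\Big|\sum_{v\text{\rm\ small}}U_v^*k_v(x)\Big|\prec Nn^{-\epsilon}.
\end{equation}
With overwhelming probability, $\lambda_i\geq\ell_0/4$ for all $i$ with $\ell(x_i)\geq\ell_0/2$.
\end{lem}
\begin{proof}
Divide time into \textit{blocks} $[s,s+R[$, where $s$ runs through the multiples of $R$ in $[0,m]$. Assign each small node to the block containing $\tau_v$. On the span of such a node, $|\wt X_t-\wt X_s|\prec R^H$ for $t\in T_m$. Since $G(s)\prec\sigma$, formula (\ref{count}) and the Gaussian decay of $\varphi$ give
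\begin{equation}\label{weights}
\sup_x\sum_sR\,\sup_{|z|\leq\sigma}|\varphi^{(j)}(\wt X_s+z-x)|\prec N\sigma^{-j}\qquad(j=0,1).
\end{equation}
This proves the bound on $\ell'$.

We first prove (\ref{sums}) for fixed $x$. Let $Y$ stand for $U$ or $U^*$. By (\ref{abs}) and (\ref{tilde}), replacing $Y_v$ by $\wt Y_v$ costs $O_\prec(Nn^{-\epsilon})$.

Next, collect the small nodes into \textit{groups}, according to the position of $\tau_v$ in consecutive intervals of length $10\Lambda$. Given $\wt X$, the sums of $\wt Y_vk_v(x)$ over the even groups are independent, and so are those over the odd groups. Each such sum is $O_\prec(\Lambda\delta^{-H})$, with a bound depending only on $\wt X$. The bound (\ref{abs}) passes to conditional expectations, because $\sum_v|k_v|\leq n\delta^{-H}$. So the conditional variances add up to $O_\prec(\Lambda\delta^{-H}N)$. By Bernstein's inequality and (\ref{eps}), replacing $k_v(x)$ by $\wt\E k_v(x)$ costs $O_\prec(Nn^{-\epsilon})$.

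Since $G(t)$ has density $\varphi$ for every $t$,
\[
\wt\E k_v(x)=\sum_{e\text{ part of }v}\alpha_{v,e}\wt Z_e\,\avg_{\wt J_e}\varphi(\cdot-x).
\]
By (\ref{weights}), replacing this by $\wt\xi_v\varphi(\wt X_s-x)$ costs $O_\prec(R^HN/\sigma)$ in total. Altogether,
\begin{equation}\label{blocks}
\sum_{v\text{ small}}Y_vk_v(x)=\sum_s\varphi(\wt X_s-x)\sum_{v\text{ in block }s}\wt Y_v\wt\xi_v+O_\prec(Nn^{-\epsilon}).
\end{equation}

By Lemma \ref{matrix}, the block sum of $Y_v\xi_v$ is a quadratic form with variance $O(R)$. In view of (\ref{tilde}), the inner sum in (\ref{blocks}) thus differs from the block sum of $\E Y_v\xi_v$ by $O_\prec(Rn^{-\epsilon})$. Now $\E U_v\xi_v=1$ for all $v$. On the other hand, $\E U_v^*\xi_v$ is $1$ for coarse $v$ and $-1+O(\delta^{1-H})$ for fine $v$. By (\ref{sep}), the numbers of small coarse nodes and of fine nodes in a block differ by $O(1)$. Therefore (\ref{eps}) and (\ref{weights}) show that (\ref{blocks}) equals $\ell(x)+O_\prec(Nn^{-\epsilon})$ for $Y=U$, and $O_\prec(Nn^{-\epsilon})$ for $Y=U^*$.

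For uniformity in $x$, use a grid of mesh $n^{-10}$ in $[-n,n]$. Outside this interval, with overwhelming probability, the sums vanish and $\ell\leq1$. By (\ref{count}), only $O_\prec(1)$ values $X_t$ lie between adjacent grid points. Each time $t$ enters $\nu_v$ for boundedly many nodes of each of the $O(\ln n)$ layers. So the sums vary by $O_\prec(\delta^{-H})$ between adjacent grid points, and (\ref{sums}) follows.

For the last claim, put $y:=\Lambda n^\epsilon/N\leq1$. Consider an interval $[jy,(j+1)y]$ on which $\ell\geq\ell_0/4$. Given $\wt X$, the expected number of points $X_{\tau_v}$, $v$ small, in it is at least $\Lambda n^{3\epsilon/4}/4$. The even or the odd groups carry half of this, and each group has $O(\Lambda)$ nodes. Hence the interval is empty with conditional probability at most $\exp(-cn^{3\epsilon/4})$. By the bound on $\ell'$, it is therefore overwhelming that $g_i\leq3y$ whenever $\ell(x_i)\geq\ell_0/2$. Since
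\[
A_{ii}\lesssim\sum_vk_v(x_i)^2\prec\delta^{-H}N,
\]
formula (\ref{eps}) gives $A_{ii}g_i\prec Nn^{-\epsilon}$ for these $i$. The claim follows from (\ref{lambda}), (\ref{abs}) and (\ref{sums}).
\end{proof}

\subsection{Limit behaviour of the information}

\begin{theo}\label{thpairs}
Let $\gamma>0$ and $n=2m$. Uniformly for $H$ in compact subsets of $]0,1/(1+\gamma)[$, one has
\[
\cI_{T_m}(H)\ \sim\ \tfrac12\,\gamma^2\,n\ln^2n .
\]
\end{theo}
\begin{proof}
We first show that $\E\Var(F\,|\,\Pi)=o(n)$. Let $\chi(x):=\min\{1,(\ell(x)/\ell_0-1)_+\}$. By Lemma \ref{lln}, its Lipschitz constant is $O_\prec(n^{\epsilon/4}/\sigma)$. In (\ref{split}), take $p_v:=(1-\chi(X_{\tau_v}))U_v^*$ for small $v$, and $p_v:=U_v^*$ for the $O(n/R)$ other nodes.

For small $v$, $p_v\neq0$ requires $\ell(X_{\tau_v})<2\ell_0$. With overwhelming probability, all values lie in $[-n^H\ln n,n^H\ln n]$. Given $\wt X$, the expected number of such nodes with $X_{\tau_v}$ in this interval is the integral of $\ell\,\1_{\{\ell<2\ell_0\}}$ over it. This is at most $4n^{1-\epsilon/4}\ln n$. As $U_v^*\prec1$, we obtain $\E\ip{Cp}{p}=o(n)$.

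For small $v$, $k_v(x_i)\neq0$ forces $|X_{\tau_v}-x_i|\prec R^H$. So (\ref{abs}) and (\ref{sums}) give
\[
\sum_v(U_v^*-p_v)k_v(x_i)=\chi(x_i)\sum_{v\text{ small}}U_v^*k_v(x_i)+O_\prec\big(R^Hn^{\epsilon/4}\sigma^{-1}N\big)\prec Nn^{-3\epsilon/4}.
\]
The left side vanishes unless $k_v(x_i)\neq0$ and $\ell(X_{\tau_v})>\ell_0$ for some small $v$. With overwhelming probability, this implies $\ell(x_i)\geq\ell_0/2$ and hence $\lambda_i\geq\ell_0/4$. Thus the sum over $i$ in (\ref{split}) is $O_\prec(n^{1-\epsilon})$. On the event where this sum exceeds $n^{1-\epsilon/2}$, we use $p=U^*$ instead, which changes the expectation by $o(1)$. This proves $\E\Var(F\,|\,\Pi)=o(n)$.

The coarse nodes satisfy $\sum a_v^2\lesssim n$. So by (\ref{score}) and (\ref{PC}), the score $S$ differs from the centered version of $\ip{P\xi}{\xi}\ln\delta=(V-F)\ln\delta$ by $o(\sqrt n\ln n)$ in $L^2$. The pattern depends only on the direction of the standard normal vector $Q^{1/2}\xi$, so it is independent of $V$. By (\ref{info}),
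\[
\cI_{T_m}(H)=\ln^2\delta\,\big(\Var F-\E\Var(F\,|\,\Pi)\big)+o(n\ln^2n).
\]
Finally, (\ref{PC}) gives $\Var F=2\big(\frac n4-\tr PC+\tr((PC)^2)\big)=\frac n2+o(n)$.
\end{proof}

Letting $\gamma$ increase to $(1-H)/H$, and adding one point if $n$ is odd, we obtain (\ref{main}) from Theorems \ref{thupper} and \ref{thpairs}.

\section{Minimax risk and confidence intervals}\label{conf}

\subsection{A correction of the ZC estimator}

Let $\Theta=[H_1,H_2]$ with $0<H_1<H_2<1$, and let $0<\gamma<(1-H_2)/H_2$. From now on, $n$ is the order of the following design. Take $\lfloor n/\ln n\rfloor$ translates of $\{0,1,2\}$ and $K:=\lceil\ln^{14}n\rceil$ translates of $T_m$. Here $m$ is maximal such that at most $n+1$ points are used, so that $2mK\sim n$ and $\ln m\sim\ln n$. Any remaining points are placed arbitrarily.

Covariances between increments within different translates tend to zero as the translates move apart, uniformly on $\Theta$. We place them so far apart that, for all $H\in\Theta$, the joint law of these increments is within total variation distance $n^{-2}$ of that of independent translates.

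The probability of a change between up and down in a triple is $c(H)=1-\frac2\pi\arcsin2^{H-1}$ (see \cite{BS,SK}). Let $\wt H$ be the ZC estimator from the triples, that is, the point of $\Theta$ at which $c$ is closest to the observed frequency of changes. We improve it by one scoring step, in the manner of Le Cam. With $p_r$ the pattern probabilities of $T_m$, put $\psi_h(r):=p_r'(h)/p_r(h)$. Let $\Pi^{(1)},\ldots,\Pi^{(K)}$ be the patterns of the translates of $T_m$, and let $\widehat H_n$ be the point of $[0,1]$ closest to
\[
\wt H+\frac1{K\,\cI_{T_m}(\wt H)}\sum_{j=1}^K\psi_{\wt H}(\Pi^{(j)}).
\]

\begin{theo}\label{thest}
Let $0<H_1<H_2<1$ and $0<\gamma<(1-H_2)/H_2$. Uniformly for $H\in[H_1,H_2]$, the ordinal estimator $\widehat H_n$ satisfies
\[
\sqrt n\,\ln n\,(\widehat H_n-H)\ \stackrel{\P_H}{\longrightarrow}\ N(0,2/\gamma^2)
\]
in distribution, and $n\ln^2n\ \E_H(\widehat H_n-H)^2\leq2/\gamma^2+o(1)$.
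\end{theo}
\begin{proof}
As $\widehat H_n$ is bounded, we may assume that the translates are independent. Since $|c'|$ is bounded below on $\Theta$, Hoeffding's inequality gives $|\wt H-H|\leq n^{-1/2}\ln^2n$ with overwhelming probability. Condition on such a value $\wt H=h$, and write $\psi=\psi_h$ and $I=\cI_{T_m}(h)$. By Theorem \ref{thpairs}, $KI\sim\frac12\gamma^2n\ln^2n$. In particular,
\begin{equation}\label{small}
(H-h)^2I\lesssim\ln^{-8}n .
\end{equation}

For $T_m$ one has $\|a\|\lesssim\ln m$. Thus Lemma \ref{matrix} gives, under $\P_{H'}$ for any $H'\in\Theta$,
\[
\|S_{H'}\|_8\lesssim\sqrt I,\qquad\|\partial_{H'}S_{H'}\|_2\lesssim I .
\]
By (\ref{info}) and Jensen's inequality, $\E_h\psi^8\lesssim I^4$.

Let $H'$ lie between $h$ and $H$. By Lemma \ref{matrix}, the covariance matrix of the increments under $H'$ has, relative to that under $h$, eigenvalues $1+\lambda_j$ with $\lambda_j=O(|H-h|\ln m)$. The second moment of the likelihood ratio under $\P_h$ is $\prod_j(1-\lambda_j^2)^{-1/2}$, which is $1+o(1)$ by (\ref{small}). The Cauchy--Schwarz inequality now gives
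\[
\E_{H'}\psi^2=(1+o(1))I,\qquad\E_{H'}\psi^4\lesssim I^2 .
\]
The function $H'\mapsto\E_{H'}\psi$ vanishes at $h$ and has derivative $I$ there. Its second derivative is $\E_{H'}\big(\psi\,(S_{H'}^2+\partial_{H'}S_{H'})\big)=O(I^{3/2})$. Consequently,
\[
h+\frac{\E_H\psi}I-H=O\big((H-h)^2\sqrt I\,\big)=O\big(n^{-1/2}\ln^{-2}n\big),\qquad\Var_H\psi=(1+o(1))I .
\]
Before projection onto $[0,1]$, the estimator thus has negligible conditional bias and conditional variance $(1+o(1))/(KI)$. The projection can only reduce the error, which proves the bound on the risk. Since $K\to\infty$, the fourth moment bound and Lyapunov's theorem give asymptotic normality.
\end{proof}

\begin{cor}\label{minimax}
For $0<H_1<H_2<1$ one has
\[
\lim_{n\to\infty}\ n\ln^2n\ \inf_{T,\,\widehat H}\ \sup_{H\in[H_1,H_2]}\E_H\big(\widehat H(\Pi_T)-H\big)^2\ =\ \frac{2H_2^2}{(1-H_2)^2},
\]
where the infimum extends over all designs of order $n$ and all ordinal estimators.
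\end{cor}
\begin{proof}
For the upper bound, let $\gamma$ increase to $(1-H_2)/H_2$ in Theorem \ref{thest}. For the lower bound, take a smooth probability density $w$ supported in $[H_2-\eta,H_2]\subset[H_1,H_2]$ with $\int w'^2/w<\infty$. By the van Trees inequality (see Gill and Levit \cite{GL}), every ordinal estimator satisfies
\[
\int\E_H(\widehat H-H)^2\,w(H)\,dH\ \geq\ \Big(\int\cI_T\,w+\int w'^2/w\Big)^{-1}.
\]
Insert Theorem \ref{thupper}, let $n\to\infty$, and then let $\eta\to0$.
\end{proof}

\paragraph{Confidence intervals.}
The limit variance in Theorem \ref{thest} does not depend on $H$. Hence the interval with endpoints
\[
\widehat H_n\pm\frac{1.96\,\sqrt2}{\gamma\,\sqrt n\,\ln n}
\]
has coverage probability tending to $0.9500\ldots$, uniformly on $[H_1,H_2]$.

\subsection{Comparison to the equidistant case}

For $H<\frac34$, the error of $\widehat H_n$ is smaller than that of the equidistant ZC estimator by a factor of order $\ln n$. For $H>\frac34$, the factor is of order $n^{2H-3/2}\ln n$. By the bound following (\ref{score}), no ordinal estimator on an equidistant grid attains the rate of $\widehat H_n$ uniformly on an interval. By Corollary \ref{minimax}, no design attains a better rate.

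These statements are asymptotic. The design depends on the upper bound $H_2$, and the optimal constant tends to infinity as $H_2\to1$. Computing $\widehat H_n$ requires normal orthant probabilities in high dimension, and we make no claim about its performance for moderate $n$. We leave open whether the rate can be improved when each sampling time may depend on the order relations already observed.

\end{document}
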